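# On the worst-case distance between mean and geometric median for independent and $M$-dependent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, mean and median are at most one standard deviation apart. We ask whether this carries over to the geometric median of a random vector with $p$ independent components. Up to a constant, it does in every $\ell^s$-norm with $s>2$. In the Euclidean norm it fails: the largest possible squared distance is $\frac12\log(2p/\log p)+o(1)$ times the largest component variance. For $M$-dependent components, the worst case relative to the top covariance eigenvalue has order $\log p+M^{1/3}$. It is asymptotically the same as under independence if and only if $M=o(\log^3p)$. These results assume only finite variances.

## 1 Introduction

The mean and a median of a real random variable differ by at most one standard deviation (Hotelling and Solomons, 1932). For the geometric median in $\mathbb R^p$, the usual proof gives $\sqrt p$ standard deviations. Schwank and Drton (2025) found a very different behavior for $M$-dependent components, where the Euclidean distance is $\mathcal O(1/\sqrt p)$. Their constant depends on upper bounds for third moments and densities, and on a lower bound for the variances.

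We ask how much of this improvement is due to the dependence assumption alone. For independent components, we prove that the worst case is $\sqrt{(\log p)/2}+o(1)$ standard deviations, and that sparse Bernoulli vectors attain it asymptotically. If the standardized densities are bounded by $c$, the worst case over all dimensions is $\sqrt{\log c}+o(1)$. We then treat $M$-dependence, uniformly in $M$ and $p$.

Earlier work is compared with these results in Section 5. The appendix contains the proofs of the upper bounds.

## 2 Background and notation

Let $\mathbf X=(X_1,\dots,X_p)$ have mean $\boldsymbol\mu$ and finite covariance matrix $\Sigma\ne0$. A *geometric median* $\mathbf m$ is a minimizer of $\mathbf z\mapsto \mathrm E\|\mathbf X-\mathbf z\|$, where $\|\cdot\|$ is the Euclidean norm. It is unique unless $\mathbf X$ is concentrated on a line (Milasevic and Ducharme, 1987). Our upper bounds hold for every minimizer.

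We write $\sigma_i=\mathrm{sd}[X_i]$ and $\sigma=\max_i\sigma_i$. The top eigenvalue of $\Sigma$ is $\|\Sigma\|$, and $r=\operatorname{tr}\Sigma/\|\Sigma\|\in[1,p]$ is the effective rank. The vector $\mathbf X$ is *$M$-dependent* if $(X_i)_{i\le k}$ and $(X_i)_{i>k+M}$ are independent for every $k$. Always $\sigma^2\le\|\Sigma\|$, with equality for independent components ($M=0$).

For $y>0$, let $\lambda(y)$ be the positive solution of $\lambda e^{2\lambda}=y$. The function $\lambda$ is increasing, and
$$
\lambda(y)=\tfrac12\log\frac{2y}{\log y}+o(1)\quad(y\to\infty),\qquad \lambda(ay)\le\lambda(y)+\tfrac12\log a\quad(a\ge1).\tag{1}
$$
The letter $B$ denotes absolute constants that may change from line to line. A subvector $\mathbf v_J$ is padded with zeros when convenient.

## 3 Theoretical results

Table 1 summarizes the results. The main quantity is the best constant in the multivariate mean–median inequality.

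**Definition 1.** Let $K(p,M)$ be the supremum of $\|\mathbf m-\boldsymbol\mu\|/\sqrt{\|\Sigma\|}$ over all $M$-dependent $p$-variate vectors and their geometric medians.

| Components | Norm | Worst-case distance | Reference |
|---|---|---|---|
| independent | $\ell^s$, $s>2$ | of order $\sigma$ | Lemma 3.2 |
| independent | $\ell^2$ | $\sigma\sqrt{\lambda(p)+o(1)}$ | Theorem 3.3 |
| independent, density bound $c$ | $\ell^2$ | $\sigma(\sqrt{\log c}+o(1))$ | Theorem 3.4 |
| $M$-dependent | $\ell^\infty$ | of order $\sigma M^{1/6}$ | Theorem 3.5 |
| $M$-dependent | $\ell^2$ | of order $\sqrt{\lVert\Sigma\rVert(\log p+M^{1/3})}$ | Theorem 3.6 |

*Table 1: Overview of the results.*

Put $\mathbf Y=\mathbf X-\mathbf m$ and $\boldsymbol\delta=\mathrm E[\mathbf Y]=\boldsymbol\mu-\mathbf m$. Without a density assumption, $\mathrm E\|\mathbf Y\|^{-1}$ may be infinite. We therefore write
$$
\frac1{\|\mathbf y\|}=\int_0^\infty e^{-t\|\mathbf y\|^2}\,d\nu(t),\qquad d\nu(t)=\frac{dt}{\sqrt{\pi t}},
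$$
and stop the integral at a finite time.

Let $\phi(t)=\mathrm E[e^{-t\|\mathbf Y\|^2}]$ and $L=-\log\phi$. Define $\phi_J,L_J$ and $\phi_i,L_i$ likewise from $\mathbf Y_J$ and $Y_i$. The symbols $\mathrm P_t,\mathrm E_t,\mathrm{Var}_t$ refer to the tilted law with density $e^{-t\|\mathbf Y\|^2}/\phi(t)$. The function $L$ is nondecreasing and concave, with $L(0)=0$ and $L'(t)=\mathrm E_t\|\mathbf Y\|^2$. In particular, $L(t)\le t\,\mathrm E\|\mathbf Y\|^2$. Finally, set
$$
\mathbf I(\tau)=\int_0^\tau\phi(t)\,\mathrm E_t[\mathbf Y]\,d\nu(t).
$$
Whenever a unit vector $\mathbf u$ has been chosen, $U$ denotes $\langle\mathbf u,\mathbf Y\rangle$.

**Lemma 3.1.** *For every unit vector $\mathbf u$ and every $\tau>0$,*
$$
\int_0^\tau\phi(t)\,\mathrm E_t[U]\,d\nu(t)\le\phi(\tau)\,\mathrm P_\tau(U\le0).\tag{2}
$$
*In particular, $\|\mathbf I(\tau)\|\le\phi(\tau)$. If $\mathrm E_t[U]\ge g>0$ for all $t\le\tau$, then*
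$$
g\sqrt\tau\le1\qquad\text{and}\qquad g^3\sqrt\tau\le\mathrm{Var}_\tau[U].\tag{3}
$$

The following heuristic explains the logarithm. Let the components be independent with $\sigma=1$, and take $\mathbf u=\boldsymbol\delta/d$ with $d=\|\boldsymbol\delta\|$. Tilting moves the mean by at most about $\sqrt{L(t)}$, so the integrand in (2) stays positive until $\phi(t)\approx e^{-d^2}$. Small values of $t$ already contribute about $d/\sqrt r$. Hence $d/\sqrt r\lesssim e^{-d^2}$, which suggests $d^2\le\lambda(r)$ approximately. A rough version of this argument applies to every subset of the components.

**Lemma 3.2.** *Let the components be independent. Then $|m_i-\mu_i|\le\sigma_i$ for all $i$, and for every nonempty $J$,*
$$
\|(\mathbf m-\boldsymbol\mu)_J\|^2\le9\sigma^2\big(1+\log\min(|J|,r)\big).
$$
*Thus the $j$-th largest of the numbers $(m_i-\mu_i)^2$ is at most $9\sigma^2(1+\log j)/j$. For $s>2$, the ratio $\|\mathbf m-\boldsymbol\mu\|_s/\sigma$ is bounded by a constant depending only on $s$.*

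By the lemma, only boundedly many components have a bias comparable to $\sigma$. We show that these cannot improve on the heuristic, which gives the first main result.

**Theorem 3.3.** *Uniformly over vectors with independent components, in any dimension,*
$$
\|\mathbf m-\boldsymbol\mu\|^2\le\sigma^2\big(\lambda(r)+o(1)\big)\qquad(r\to\infty).
$$
*Moreover, $K(p,0)^2\ge\lambda(p)$ for all $p$, and*
$$
K(p,0)^2=\tfrac12\log p-\tfrac12\log\log p+\tfrac12\log2+o(1).
$$

A density bound restores a dimension-free inequality, and it enters only logarithmically.

**Theorem 3.4.** *Let $c\ge1$. Suppose the components are independent and each $X_i/\sigma_i$ has a density bounded by $c$. Then $\|\mathbf m-\boldsymbol\mu\|^2\le\sigma^2(\log c+B)$. The supremum of $\|\mathbf m-\boldsymbol\mu\|/\sigma$ over these vectors, in all dimensions, is $\sqrt{\log c}+o(1)$ as $c\to\infty$.*

Tilting does not preserve $M$-dependence. However, for $t$ below a small multiple of $1/(M\sigma^2)$, the tilted law still has controlled marginals and exponentially decaying correlations. This suffices for the remaining two results.

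**Theorem 3.5.** *If $\mathbf X$ is $M$-dependent with $M\ge1$, then $\|\mathbf m-\boldsymbol\mu\|_\infty\le14M^{1/6}\sigma$. The order $M^{1/6}$ is optimal.*

**Theorem 3.6.** *If $\mathbf X$ is $M$-dependent with $1\le M<p$, then*
$$
\frac{\|\mathbf m-\boldsymbol\mu\|}{\sqrt{\|\Sigma\|}}\le\sqrt{\tfrac12\log r}+B(M\log r)^{1/8}+BM^{1/6}.\tag{4}
$$
*Conversely,*
$$
K(p,M)^2\ge\lambda(p)+\max\big(0,\tfrac13M^{1/3}-B\big).\tag{5}
$$
*Hence $K(p,M)^2$ lies between two absolute positive multiples of $\log p+M^{1/3}$. As $p\to\infty$, we have $K(p,M)^2\sim\frac12\log p$ if and only if $M=o(\log^3p)$.*

## 4 Examples

Three examples prove the lower bounds. They use an atom to hold the median at the origin. Write $\mathbf s(\mathbf X)=\mathrm E[\mathbf X/\|\mathbf X\|;\mathbf X\ne\mathbf 0]$. Convexity of the norm gives
$$
\mathrm E\|\mathbf X-\mathbf z\|\ge\mathrm E\|\mathbf X\|+\big(\mathrm P(\mathbf X=\mathbf 0)-\|\mathbf s(\mathbf X)\|\big)\|\mathbf z\|.\tag{6}
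$$
So the origin is a geometric median whenever $\|\mathbf s(\mathbf X)\|\le\mathrm P(\mathbf X=\mathbf 0)$.

**Sparse Bernoulli vectors.** For $v>0$, let $\mathbf S=\mathbf S(n,v)$ have $n$ independent components. Each equals $(n+v)/\sqrt{nv}$ with probability $v/(n+v)$, and is zero otherwise. The covariance matrix is the identity, and $\|\mathrm E[\mathbf S]\|^2=v$. If $N$ counts the nonzero components, exchangeability gives $\|\mathbf s(\mathbf S)\|=\mathrm E\sqrt{N/n}$. Therefore
$$
\mathrm P(\mathbf S=\mathbf 0)\ge e^{-v},\qquad\|\mathbf s(\mathbf S)\|\le\sqrt{v/n},\qquad\|\mathbf S\|\ge\sqrt{n/v}\ \text{ if }\mathbf S\ne\mathbf 0.\tag{7}
$$
For $n=p$ and $v=\lambda(p)$, the origin is a median. This proves $K(p,0)^2\ge\lambda(p)$.

**Smoothed Bernoulli vectors.** For large $c$, take $p=\lceil c^2/\log c\rceil$, $v=\lambda(p/4)$ and $\mathbf X=\mathbf S(p,v)+\mathbf V$. Here $\mathbf V$ is independent of $\mathbf S$ and uniform on $[-1/c,1/c]^p$. Then $\sigma^2=1+1/(3c^2)$, and the standardized densities are bounded by $c$.

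Put $\alpha=\mathrm P(\mathbf S=\mathbf 0)$ and $h^2=\mathrm E\|\mathbf V\|^2=p/(3c^2)$. Note that $\sqrt{v/p}=e^{-v}/2\le\alpha/2$. By (6), (7) and Jensen's inequality,
$$
\mathrm E\|\mathbf S\|+\tfrac\alpha2\|\mathbf m\|\le\mathrm E\|\mathbf X-\mathbf m\|\le\mathrm E\|\mathbf X\|\le\mathrm E\sqrt{\|\mathbf S\|^2+h^2}\le\mathrm E\|\mathbf S\|+\alpha\big(h+\tfrac{h^2}4\big).
$$
Thus $\|\mathbf m\|\to0$ as $c\to\infty$, while $\|\boldsymbol\mu\|/\sigma=\sqrt{\log c}-o(1)$. This is the lower bound in Theorem 3.4.

**Adding a dependent block.** For $M\le8$, inequality (5) follows from the first example. Let $M>8$ and $k=\lceil M/2\rceil\le p/2$, and define $x>0$ by $4(1+x)^3=k$. Let $\mathbf T\in\mathbb R^k$ be zero with probability $\alpha'=1/(1+x)$. Otherwise, let
$$
\mathbf T=\sqrt{(1+x)/x}\;\big(\sqrt{1+x},\pm1,\dots,\pm1\big)
$$
with independent fair signs. Then $\mathbf T$ has identity covariance and mean $(\sqrt x,0,\dots,0)$. When $\mathbf T\neq\mathbf 0$, we have $T_1/\|\mathbf T\|\le\sqrt{(1+x)/k}=\alpha'/2$.

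Let $\mathbf X=(\mathbf T,\mathbf S)$, where $\mathbf S=\mathbf S(p-k,v)$ is independent of $\mathbf T$ and $v=\lambda(p/(4k))$. This vector is $M$-dependent with identity covariance. Put $\alpha=\mathrm P(\mathbf S=\mathbf 0)$. Components $2,\dots,k$ of $\mathbf s(\mathbf X)$ vanish by symmetry. By (7), its first component is at most $\alpha\alpha'/2+\sqrt{2xv/p}$, and its last $p-k$ components have norm at most $\sqrt{2v/p}$. Hence
$$
\|\mathbf s(\mathbf X)\|\le\frac{\alpha\alpha'}2+2\sqrt{\frac{(1+x)v}p}=\frac{\alpha\alpha'}2+\frac{e^{-v}\alpha'}2\le\mathrm P(\mathbf X=\mathbf 0).
$$
So the origin is a median. By (1),
$$
\|\boldsymbol\mu\|^2=x+v\ge\lambda(p)+\tfrac12M^{1/3}-1-\tfrac12\log(4M),
$$
which proves (5). Since $\mu_1=\sqrt x$, the order in Theorem 3.5 is optimal as well.

## 5 Discussion

The closest results are those of Schwank and Drton (2025) and Minsker and Strawn (2024). The former bound the maximum-norm distance by a constant under moments of order $q>2$, and by $\mathcal O(1/p)$ when $q\ge3$. Both statements assume bounded densities and variances bounded from below. Theorem 3.5 obtains the constant bound from second moments alone. Our Bernoulli example is consistent with their rate, since its skewness grows like $\sqrt{p/\log p}$.

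Minsker and Strawn (2024, Theorem 3.3 and Lemma 3.5) state the bound $\sqrt{\operatorname{tr}\Sigma}$. For $r\ge4$, they prove the bound $Bc\sqrt{\|\Sigma\|}$ for linear images of independent standardized variables with densities at most $c$. For independent components, Theorem 3.4 replaces the factor $c$ by the optimal $\sqrt{\log c}$. It does not cover general linear images. Both papers work with negative moments of $\|\mathbf X-\mathbf m\|$, which are infinite in our first and third examples.

Several tools are borrowed. The Jensen argument in Lemmas A.1 and A.3 is that of Mallows (1991). Laplace transforms are a standard device for moments of self-normalized sums (Fuchs et al., 2002). Lemma A.4 uses the induction from the local lemma of Erdős and Lovász (1975), Bernstein's blocking, and duplicate variables as in Ginibre (1970). Its inequality (13) adapts the subtraction of a vanishing expectation from Schwank and Drton (2025).

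Averaging $n$ independent copies of $\mathbf X$ preserves $M$-dependence and $r$. The population bias of the geometric median-of-means is therefore at most $B\sqrt{\|\Sigma\|(\log r+(M+1)^{1/3})/n}$ for every block size $n$, including for discrete data. We have not determined the best constant in front of $M^{1/3}$, or the exact value of $K(p,0)$ for fixed $p\ge2$.

## References

- Erdős, P., Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 609–627.
- Fuchs, A., Joffe, A., Teugels, J. (2002). Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. *Theory Probab. Appl.* 46, 243–255.
- Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* 16, 310–328.
- Hotelling, H., Solomons, L. M. (1932). The limits of a measure of skewness. *Ann. Math. Statist.* 3, 141–142.
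- Mallows, C. (1991). Another comment on O'Cinneide. *Amer. Statist.* 45, 257.
- Milasevic, P., Ducharme, G. R. (1987). Uniqueness of the spatial median. *Ann. Statist.* 15, 1332–1333.
- Minsker, S., Strawn, N. (2024). The geometric median and applications to robust mean estimation. *SIAM J. Math. Data Sci.* 6, 504–533.
- Schwank, R., Drton, M. (2025). On the distance between mean and geometric median in high dimensions. arXiv:2508.12926.

## A Proofs and additional lemmas

Throughout, $d=\|\boldsymbol\delta\|$. The lemmas are proved in Sections A.5–A.7, without using any of the theorems.

### A.1 Proof of Theorem 3.3

Normalize $\sigma=1$. For the upper bound, it suffices to show $\limsup(d^2-\lambda(r))\le0$ along any sequence of laws with $r\to\infty$ and $d\to\infty$.

Fix $\eta\in(0,1)$. Let $H$ index the $k$ largest $|\delta_i|$, and let $J$ be its complement. By Lemma 3.2, we can choose $k$ depending only on $\eta$ so that $2048\sum_{i\in J}\delta_i^4\le\eta$. Also $\|\boldsymbol\delta_H\|^2\le k$. Put
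$$
D=\|\boldsymbol\delta_J\|,\qquad\mathbf u=\boldsymbol\delta_J/D,\qquad A=D^2-\eta.
$$
Then $D/d\to1$, and Lemma A.2 gives
$$
\mathrm E_t[U]\ge D-2\sqrt{L_J(t)},\qquad\mathrm E_t[U]\ge\frac{A-L_J(t)}{2D}.\tag{8}
$$

**Step 1: eventually $L_J(D)\ge A-\eta$.** Otherwise $\mathrm E_t[U]\ge g:=\eta/(2D)$ on $[0,D]$. For $D\ge2$ we have $\nu([0,D/2])\ge1$, so (2) gives $g\,\phi(D/2)\le\phi(D)$. By concavity,
$$
\mathrm E_D\|\mathbf Y\|^2=L'(D)\le\frac{L(D)-L(D/2)}{D/2}\le\frac{2\log(1/g)}D.
$$
The components remain independent under $\mathrm P_D$, and $|u_i|\le1/D$. Thus $\mathrm{Var}_D[U]\le2\log(1/g)/D^3$. Now (3) yields $\eta^3\sqrt D\le16\log(2D/\eta)$, which is false for large $D$.

**Step 2: a lower bound in direction $\mathbf u$.** Let $\tau\in[D,D^{3/2}]$ and $S=\mathrm E\|\mathbf Y\|^2=r+d^2$. By Lemma 3.2, $S/r\to1$. For $t\le D/S$ we have $L_J(t)\le L(t)\le tS\le D$. By (8), these $t$ contribute at least
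$$
(D-2\sqrt D)\int_0^{D/S}e^{-tS}d\nu(t)=(D-2\sqrt D)\frac{\operatorname{erf}(\sqrt D)}{\sqrt S}
$$
to $\langle\mathbf u,\mathbf I(\tau)\rangle$. For the other $t$, the second inequality in (8) gives
$$
\phi(t)\mathrm E_t[U]\ge-\frac{e^{-L_J(t)}(L_J(t)-A)_+}{2D}\ge-\frac{e^{-A}}{2D}.
$$
Since $\nu([0,\tau])\le2D^{3/4}$, we obtain
$$
\langle\mathbf u,\mathbf I(\tau)\rangle\ge(1-o(1))\frac d{\sqrt r}-D^{-1/4}e^{-A}.\tag{9}
$$

**Step 3: the components in $H$.** Let $\chi(y)=\min(|y|,1/|y|)$, with $\chi(0)=0$. For every $y$, we have $\int_0^\infty\chi(\sqrt t\,y)\,dt/t\le4$. Hence we can choose $\tau\in[D,D^{3/2}]$ with
$$
\sum_{i\in H}\mathrm E[\chi(\sqrt\tau\,Y_i)]\le8k/\log D.
$$
For $i\in H$, put $\iota_i=I_i(\tau)\phi_i(\tau)/\phi(\tau)$. Apply Lemma A.3 to $Z=Y_i$ and $h(t)=\prod_{j\ne i}\phi_j(t)/\phi_j(\tau)$. It gives
$$
\phi_i(\tau)^2-\iota_i^2\le e^{-2\delta_i^2}+o(1).
$$

**Final step.** We have $\|\mathbf I(\tau)\|\le\phi(\tau)$, and $\mathbf u$ vanishes on $H$. Using $1-\sum a_i\le\prod(1-a_i)$ for $a_i\in[0,1]$, we get
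$$
\langle\mathbf u,\mathbf I(\tau)\rangle^2\le\phi(\tau)^2\Big(1-\sum_{i\in H}\frac{\iota_i^2}{\phi_i(\tau)^2}\Big)\le\phi_J(\tau)^2\prod_{i\in H}\big(\phi_i(\tau)^2-\iota_i^2\big).
$$
By Steps 1 and 3, the right side is at most $(1+o(1))e^{4\eta-2d^2}$. The last term in (9) is $o(e^{-d^2})$, because $A\ge d^2-k-1$. It follows that
$$
d^2e^{2d^2}\le(1+o(1))e^{4\eta}r.
$$
By (1), $d^2\le\lambda(r)+2\eta+o(1)$. As $\eta$ was arbitrary, the upper bound follows.

For the expansion of $K(p,0)^2$, note that $r\le p$ and that $d$ is bounded whenever $r$ is, by Lemma 3.2. So $K(p,0)^2\le\lambda(p)+o(1)$. The first example of Section 4 and (1) complete the proof. ∎

### A.2 Proof of Theorem 3.4

Normalize $\sigma=1$, assume $d>0$, and let $\mathbf u=\boldsymbol\delta/d$. By Lemmas 3.2 and A.2, $\mathrm E_t[U]\ge(A-L(t))/(2d)$ with $A=d^2-B$. We may assume $A\ge48$.

The density bound gives $\mathrm P(|Y_i|>\sigma_i/(4c))\ge1/2$. For $t\le\tau:=16c^2$, it follows that
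$$
L_i(t)\ge1-\phi_i(t)\ge\tfrac12\big(1-e^{-t\sigma_i^2/(16c^2)}\big)\ge\frac{t\sigma_i^2}{64c^2}.
$$
Thus $L(t)\ge\kappa t$ on $[0,\tau]$, where $\kappa=r/(64c^2)$. Lemma A.1(a) gives $d^2\le r$, so (2) implies
$$
\int_0^\tau(A-L)e^{-L}\,d\nu\le2\sqrt r\,e^{-r/4}\le3/\sqrt r.
$$
On $[0,1/(2r)]$ we have $L\le1$, and this interval contributes at least $A/(8\sqrt r)$ to the integral. On all of $[0,\tau]$,
$$
(L-A)e^{-L}\le e^{-A}\min\big(1,e^{-(\kappa t-A)/2}\big)\le e^{1-A}e^{-\kappa t/A}.
$$
The last function has $\nu$-integral $e^{1-A}\sqrt{A/\kappa}$ over $[0,\infty)$. Altogether,
$$
A/8\le8c\,e^{1-A}\sqrt A+3.
$$
Since $A\ge48$, this forces $e^A\le128ec$, and so $d^2\le\log c+B$. The lower bound is in Section 4. ∎

### A.3 Proof of Theorem 3.5

Normalize $\sigma=1$. Split the indices into consecutive blocks of length $M$, the last one possibly shorter. A superscript $(j)$ denotes the $j$-th block of a vector. Let $D=\max_j\|\boldsymbol\delta^{(j)}\|$ and $\tau=1/(100(M+D^2))$. Since $\mathrm E\|\mathbf Y^{(j)}\|^2\le M+D^2$, Lemma A.4 applies for all $t\le\tau$.

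Let $\mathbf u$ be a unit vector supported in one block. Put $z=\mathrm E[U]$ and $s^2=\mathrm{Var}[U]\le M$. We claim that
$$
z^3\le160s^2\sqrt{M+D^2}.\tag{10}
$$
This is immediate if $z\le3s$. Otherwise, Lemma A.4(a) gives $\mathrm E_t[(U-z)^2]\le2s^2$ for $t\le\tau$. Then $\mathrm E_t[U]\ge z/2$ and $\mathrm{Var}_\tau[U]\le2s^2$, so (3) proves the claim.

If $D>0$, take $\mathbf u=\boldsymbol\delta^{(j)}/D$ for a maximizing block. Then (10) gives $D^3\le160M\sqrt{M+D^2}$, whence $D^2\le227M$. Taking signed coordinate vectors in (10) now gives $|\delta_i|^3\le160\sqrt{228M}\le14^3\sqrt M$. ∎

In the original units, this proof also shows
$$
\max_j\mathrm E\|\mathbf Y^{(j)}\|^2\le228M\sigma^2.\tag{11}
$$

### A.4 Proof of Theorem 3.6

Normalize $\|\Sigma\|=1$, assume $d>0$, and let $\mathbf u=\boldsymbol\delta/d$. Put $\Lambda=1+\frac12\log r$. For $\varepsilon\in(0,1/100]$, let $\tau_1=\varepsilon/(228M)$, and let $\tau$ be the largest $t\le\tau_1$ with $L(t)\le\Lambda$. By (11) and Lemma A.4(c),
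$$
\mathrm E_t[U]\ge g:=d-(1+B\sqrt\varepsilon)\sqrt\Lambda\qquad(t\le\tau).
$$
Suppose $g>0$. If $\tau<\tau_1$, then $L(\tau)=\Lambda$, and Lemma A.1(b) gives $g\le1$. If $\tau=\tau_1$, then (3) and Lemma A.4(b) give $g^3\le B\tau_1^{-1/2}$. In every case,
$$
d\le\sqrt\Lambda+B\sqrt{\varepsilon\Lambda}+B(M/\varepsilon)^{1/6}.
$$
The choice $\varepsilon=\frac1{100}\min(1,M^{1/4}\Lambda^{-3/4})$ proves (4).

Inequality (5) was proved in Section 4. The remaining statements follow from (1), (4), (5) and the identity $(M\log p)^{1/8}=(M^{1/6})^{3/4}(\sqrt{\log p})^{1/4}$. ∎

### A.5 Proof of Lemma 3.1

Let $R=\|\mathbf Y\|$. By optimality of $\mathbf m$ and dominated convergence,
$$
0\le\lim_{h\downarrow0}\frac{\mathrm E[\|\mathbf Y-h\mathbf u\|-R]}h=\mathrm P(R=0)-\mathrm E[U/R;R>0].
$$
For $R>0$, shifting the integration variable shows $\int_\tau^\infty e^{-tR^2}d\nu(t)\le e^{-\tau R^2}/R$. By Fubini's theorem and $|U|\le R$, the left side of (2) equals
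$$
\mathrm E[U/R;R>0]-\mathrm E\Big[U\int_\tau^\infty e^{-tR^2}d\nu(t);R>0\Big]\le\mathrm P(R=0)+\mathrm E[e^{-\tau R^2};U<0].
$$
This is at most $\mathrm E[e^{-\tau R^2};U\le0]$, which proves (2).

Under the last assumption of the lemma, the left side of (2) is at least $g\,\phi(\tau)\sqrt\tau$. Hence $g\sqrt\tau\le\mathrm P_\tau(U\le0)$, and Chebyshev's inequality gives (3). ∎

### A.6 Proof of Lemma 3.2

The first claim is Lemma A.1(a) with $J=\{i\}$. For the second, normalize $\sigma=1$. Put $r_J=\min(|J|,r)$, $\Lambda=1+\frac12\log r_J$ and $g=\|\boldsymbol\delta_J\|-2\sqrt\Lambda$.

Suppose $g>0$, and let $\mathbf u=\boldsymbol\delta_J/\|\boldsymbol\delta_J\|$. By Lemma A.2, $\mathrm E_t[U]\ge g$ as long as $L_J(t)\le\Lambda$. By (3), this cannot hold for all $t$. So $L_J(\tau)=\Lambda$ for some $\tau$, and Lemma A.1(b) gives $g\le1$. In every case, $\|\boldsymbol\delta_J\|\le3\sqrt\Lambda$.

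For the last two claims, let $J$ index the $j$ largest $|\delta_i|$, and note that $\sum_j((1+\log j)/j)^{s/2}<\infty$ for $s>2$. ∎

### A.7 Additional lemmas

**Lemma A.1.** *Let $\mathbf X_J$ be independent of the remaining components, if there are any.*

*(a) We have $\|\boldsymbol\delta_J\|^2\le\sum_{i\in J}\sigma_i^2$.*

*(b) Let $r_J\ge\max(1,\sum_{i\in J}\sigma_i^2)$. If $\mathrm E_t[U]\ge g>0$ on $[0,\tau]$ and $L_J(\tau)\ge1+\frac12\log r_J$, then $g\le1$.*

*Proof.* (a) Let $R=\|\mathbf Y_{J^c}\|$. We have
$$
\mathrm E\sqrt{\|\boldsymbol\delta_J\|^2+R^2}\le\mathrm E\|\mathbf Y\|\le\mathrm E\sqrt{\|\mathbf X_J-\boldsymbol\mu_J\|^2+R^2}\le\mathrm E\sqrt{\textstyle\sum_{i\in J}\sigma_i^2+R^2}.
$$
The outer inequalities are Jensen's inequality given $R$. The middle one compares $\mathbf m$ with the point $(\boldsymbol\mu_J,\mathbf m_{J^c})$.

(b) By (a), $L_J(t)\le2r_Jt$, so $\tau\ge1/(2r_J)$. For $t\le\tau$ we have $\phi(t)\ge\phi_J(t)\phi_{J^c}(\tau)$. Cancelling $\phi_{J^c}(\tau)$ in (2) gives
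$$
g\,\frac{\operatorname{erf}(1)}{\sqrt{2r_J}}=g\int_0^{1/(2r_J)}e^{-2r_Jt}d\nu(t)\le\phi_J(\tau)\le\frac1{e\sqrt{r_J}}.
$$
Since $\operatorname{erf}(1)>0.84$, the claim follows. ∎

**Lemma A.2.** *Let the components be independent with $\sigma=1$. Let $D=\|\boldsymbol\delta_J\|>0$ and $\mathbf u=\boldsymbol\delta_J/D$. For all $t\ge0$,*
$$
\mathrm E_t[U]\ge D-2\sqrt{L_J(t)},\qquad\mathrm E_t[U]\ge\frac{D^2-2048\sum_{i\in J}\delta_i^4-L_J(t)}{2D}.
$$

*Proof.* Put $b_i=\mathrm E_t[Y_i]-\delta_i=\mathrm{Cov}(Y_i,e^{-tY_i^2})/\phi_i$. Since $\mathrm{Var}[e^{-tY_i^2}]\le\phi_i-\phi_i^2$, the Cauchy–Schwarz inequality gives $b_i^2\le e^{L_i}-1$.

By Lemma A.1(a), $|\delta_i|\le1$. By concavity, $\mathrm E_t[Y_i^2]=L_i'(t)\le L_i'(0)\le2$. Thus $b_i^2\le(1+\sqrt2)^2<6$, and
$$
L_i\ge\log(1+b_i^2)\ge\max\big(b_i^2/4,\ b_i^2-b_i^4/2\big).
$$
In particular $\|\mathbf b_J\|^2\le4L_J$, which proves the first inequality.

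If $|b_i|\ge8|\delta_i|$, then $2|\delta_ib_i|\le b_i^2/4\le L_i$. Otherwise,
$$
2|\delta_ib_i|\le\delta_i^2+b_i^2\le\delta_i^2+L_i+2048\delta_i^4.
$$
Inserting these bounds in $\mathrm E_t[U]=D+D^{-1}\sum_{i\in J}\delta_ib_i$ proves the second inequality. ∎

**Lemma A.3.** *Let $Z$ have mean $z\in[-1,1]$ and variance at most one. Let $\tau\ge1$, and let $h$ be a nonincreasing $C^1$ function on $[0,\tau]$ with $h(\tau)=1$. With $\chi(y)=\min(|y|,1/|y|)$, put*
$$
\iota=\int_0^\tau\mathrm E[Ze^{-tZ^2}]\,h(t)\,d\nu(t),\qquad\gamma=\mathrm E[\chi(\sqrt\tau Z)].
$$
*Then $(\mathrm E[e^{-\tau Z^2}])^2-\iota^2\le e^{-2z^2}+B(\gamma+\tau^{-1/2})$.*

*Proof.* By symmetry, assume $z\ge0$. We prove the bound with $(1-z^2)/(1+z^2)\le e^{-2z^2}$ as the first term. Let $F(s)=\mathrm E[\operatorname{erf}(\sqrt sZ)]$. Since $\int_0^sye^{-ty^2}d\nu(t)=\operatorname{erf}(\sqrt s\,y)$, integration by parts gives
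$$
\iota=F(\tau)-\int_0^\tau F(s)h'(s)\,ds.
$$
Put $\theta=\tau^{-1/2}$, $\alpha=\mathrm P(Z>\theta)$ and $\beta=\mathrm P(Z<-\theta)$. The functions $e^{-y^2}$ and $\operatorname{erf}(y)$ differ from $1_{\{|y|\le1\}}$ and $\operatorname{sign}(y)1_{\{|y|>1\}}$, respectively, by at most $2\chi(y)$. Therefore
$$
\big|\mathrm E[e^{-\tau Z^2}]-(1-\alpha-\beta)\big|\le2\gamma,\qquad|F(\tau)-(\alpha-\beta)|\le2\gamma.
$$

*Case 1: $F\ge0$ on $[0,\tau]$.* Then $\iota\ge F(\tau)\ge0$. The quantity of interest is at most
$$
(1-2\alpha)(1-2\beta)+B\gamma\le(1-2\alpha)_++B\gamma.
$$
By the Cauchy–Schwarz inequality, $z\le\theta+\sqrt{\alpha(1+z^2)}$. Hence $\alpha\ge z^2/(1+z^2)-2\theta$, which proves the bound.

*Case 2: $F(s)<0$ for some $s\in(0,\tau]$.* Let $\psi(y)=\operatorname{erf}(\sqrt s\,y)$. Define $\tilde Z=Z$ on $\{|Z|>\theta\}$. On the complement, let $\tilde Z=-\theta$ with conditional probability $\min(1,2|Z|/\theta)$, and $\tilde Z=0$ otherwise. As $\operatorname{erf}(y)/y\in[0.84,1.13]$ on $(0,1]$, we have
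$$
|\psi(y)|\le\min(1,2|y|/\theta)\,\psi(\theta)\qquad(|y|\le\theta).
$$
So $\mathrm E[\psi(\tilde Z)]\le F(s)<0$. Let $W$ have the law of $\tilde Z$ given $\tilde Z\ne0$. Then $\mathrm E[\psi(W)]<0$.

The function $\Psi(y)=\int_0^y\psi$ is even and convex, and it is a concave, strictly increasing function of $y^2$. If $w=\mathrm E[W]>0$, then
$$
\Psi(w)\le\mathrm E[\Psi(W)]\le\mathrm E[\Psi(W-w)]\le\Psi(\mathrm{sd}[W]),
$$
where the middle step uses $\Psi(W-w)\ge\Psi(W)-w\psi(W)$. Thus $2w_+^2\le\mathrm E[W^2]$, whatever the sign of $w$. This yields
$$
\alpha+\beta+2\gamma\ge\mathrm P(\tilde Z\ne0)\ge\frac{2(\mathrm E[\tilde Z])_+^2}{\mathrm E[\tilde Z^2]}\ge\frac{2(z-2\theta)_+^2}{1+z^2+\theta^2}\ge\frac{2z^2}{1+z^2}-B\theta.
$$
Hence $\mathrm E[e^{-\tau Z^2}]\le(1-z^2)/(1+z^2)+B(\gamma+\theta)$. The left side lies in $[0,1]$, so its square obeys the same bound. ∎

**Lemma A.4.** *Let $\mathbf X$ be $M$-dependent, with blocks as in Section A.3. Suppose $t\,\mathrm E\|\mathbf Y^{(j)}\|^2\le\varepsilon$ for all $j$, where $0<\varepsilon\le1/100$.*

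*(a) For every nonnegative function $f$ of one block, $\mathrm E_t[f]\le2\mathrm E[f]$.*

*(b) If $\|\Sigma\|\le1$, then $\mathrm{Var}_t[U]\le B$ for every unit vector $\mathbf u$.*

*(c) If $\|\Sigma\|\le1$, then $\|\mathrm E_t[\mathbf X]-\boldsymbol\mu\|^2\le(1+B\sqrt\varepsilon)L(t)$.*

*Proof.* All indices below refer to blocks. Intervals of blocks separated by at least one omitted block are mutually independent, by repeated use of $M$-dependence. Consequently, any two sets of blocks at distance at least two are independent.

Put $w_j=e^{-t\|\mathbf Y^{(j)}\|^2}$ and $\varepsilon_j=\mathrm E[1-w_j]\le\varepsilon$, with $w_j=1$ for integers $j$ outside the range. Write $w_S=\prod_{j\in S}w_j$ and $\rho=1/(1-2\varepsilon)$. We first show that
$$
\mathrm E[(1-w_j)w_S]\le2\varepsilon\,\mathrm E[w_S]\qquad(j\notin S).\tag{12}
$$
Use induction on the number of blocks in $S$, and let $S'=S\setminus\{j-1,j+1\}$. The left side is at most $\varepsilon\,\mathrm E[w_{S'}]$ by independence. The induction hypothesis gives $\mathrm E[w_{S'}]\le\rho^2\mathrm E[w_S]\le2\mathrm E[w_S]$. This proves (12). Thus deleting $k$ indices from $S$ increases $\mathrm E[w_S]$ by a factor of at most $\rho^k$.

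**Part (a).** If $f$ depends on block $j$, delete the weights $w_{j-1},w_j,w_{j+1}$. Independence gives $\mathrm E_t[f]\le\rho^3\mathrm E[f]\le2\mathrm E[f]$.

**Part (b).** Let $\boldsymbol\xi_j=\mathbf X^{(j)}-\boldsymbol\mu^{(j)}$, $Z_j=\langle\mathbf u^{(j)},\boldsymbol\xi_j\rangle$ and $s_j=\|\mathbf u^{(j)}\|$. Then $\mathrm E[Z_j^2]\le s_j^2$, and (a) gives $|\mathrm{Cov}_t(Z_i,Z_j)|\le2s_is_j$.

Now let $k=j-i\ge2$. Mark an independent copy of $\mathbf X$ by primes, and put $F_l=Z_l-Z_l'$ and $W_l=w_lw_l'$. Then
$$
2\phi(t)^2\,\mathrm{Cov}_t(Z_i,Z_j)=\mathrm E\Big[F_iF_j\prod_lW_l\Big]=\mathrm E\Big[F_iF_j\prod_{i<l<j}(W_l-1)\prod_{l\le i\text{ or }l\ge j}W_l\Big].
$$
For the second equality, expand the product over $i<l<j$. A term that omits some $W_l$ factorizes across block $l$. Its left factor has expectation zero, since it changes sign when the copies are exchanged.

Take absolute values in the last expectation. Keep $|F_i|$ and $|F_j|$, the factors $1-W_l$ for $l=i+2,i+4,\ldots$ with $l\le j-2$, and the product of the $W_l$ with $l\notin[i-1,j+1]$. Bound all other factors by one. The retained terms are independent. Since $\mathrm E|F_l|\le\sqrt2s_l$ and $\mathrm E[1-W_l]\le2\varepsilon$, we obtain
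$$
|\mathrm{Cov}_t(Z_i,Z_j)|\le s_is_j(2\varepsilon)^{\lfloor k/2\rfloor-1}\rho^{2k+6}\le B2^{-k}s_is_j.
$$
Summing over $i,j$ and using $\sum_js_j^2=1$ proves (b).

**Part (c).** Write $L=L(t)$, $\mathbf b_j=\mathrm E_t[\boldsymbol\xi_j]$, $N(j)=\{j-1,j,j+1\}$ and $\bar\varepsilon_j=\sum_{l\in N(j)}\varepsilon_l$. We have $\phi(t)\le\prod_{j\text{ even}}(1-\varepsilon_j)$, and likewise for odd $j$. So $\sum_j\varepsilon_j\le2L$ and $\sum_j\bar\varepsilon_j\le6L$.

Let $S\supseteq N(j)$, and let $G\ge0$ be a bounded function of blocks at distance at least three from $j$. Then
$$
\|\mathrm E[\boldsymbol\xi_jw_SG]\|\le\sqrt{\bar\varepsilon_j}\;\mathrm E[G].\tag{13}
$$
Indeed, subtract $\mathrm E[\boldsymbol\xi_jw_{S\setminus N(j)}G]=\mathbf 0$. The inner product of the difference with a unit vector $\mathbf v$ is at most
$$
\mathrm E\big[|\langle\mathbf v,\boldsymbol\xi_j\rangle|(1-w_{N(j)})\big]\,\mathrm E[G].
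$$
Now apply the Cauchy–Schwarz inequality with $\mathrm E[(1-w_{N(j)})^2]\le\bar\varepsilon_j$. Taking $S=[j-2,j+2]$ and $G=w_{S^c}$ in (13) gives $\|\mathbf b_j\|^2\le\rho^{10}\bar\varepsilon_j$.

Let $\ell=\lceil\varepsilon^{-1/2}\rceil$. Choose a residue class modulo $\ell$ and call its elements *cuts*. By averaging over the classes, we can ensure that the indices within distance two of a cut satisfy $\sum\bar\varepsilon_j\le30L/\ell$. These indices contribute at most $30\rho^{10}L/\ell$ to $\sum_j\|\mathbf b_j\|^2$.

Every other $j$ lies in an interval $Q=\{a+1,\dots,a+\ell-1\}$ between two cuts, at distance at least three from both. Let $O$ be the complement of $[a,a+\ell]$, and put $G=(1-w_aw_{a+\ell})w_O$. The full weight equals $w_Qw_O-w_QG$. By (12), $\mathrm E[G]\le4\varepsilon\,\mathrm E[w_O]$ and $\mathrm E[w_O]\le\rho^{\ell+1}\phi(t)$. The blocks in $Q$ are independent of those in $O$, so (13) gives
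$$
\|\mathbf b_j\|\le\rho^{\ell+1}\big(\|\mathrm E[\boldsymbol\xi_jw_Q]\|+4\varepsilon\sqrt{\bar\varepsilon_j}\big).
$$
Since $\|\Sigma\|\le1$ and $0<w_Q\le1$,
$$
\sum_{j\in Q}\|\mathrm E[\boldsymbol\xi_jw_Q]\|^2\le\mathrm{Var}[w_Q]\le1-\mathrm E[w_Q]\le-\log\mathrm E[w_Q].
$$
The intervals $Q$ are mutually independent, so $\phi(t)\le\prod_Q\mathrm E[w_Q]$. The right sides therefore sum to at most $L$. By Minkowski's inequality,
$$
\sum_j\|\mathbf b_j\|^2\le\rho^{2\ell+2}(1+4\sqrt6\,\varepsilon)^2L+\frac{30\rho^{10}}\ell L\le(1+B\sqrt\varepsilon)L.\qquad∎
$$
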